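# On the Complexity of Alternating Maximum and Minimum Min-Cost-Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Maximum and the Minimum Min-Cost-Flow Problem (MaxMCF and MinMCF), one party picks balanced supplies and demands from given intervals. We ask what happens if the nodes are divided between a maximizing and a minimizing party, who fix their values in a prescribed order. The answer depends drastically on this order even on a pipeline, i.e., an uncapacitated two-way path with nodes $1,\dots,N$. For the order $(1,\dots,N)$, we compute the value of the game in polynomial time. In particular, MaxMCF is polynomially solvable on pipelines. For the order $(2,\dots,N,1)$, comparing the value exactly with a threshold is complete for alternating exponential time with polynomially many alternations, even for unary data. If the last node can balance all choices of the others, the problem is EXPTIME-complete, again on pipelines. Under this condition, it is polynomially solvable on all networks if the maximizer has one round, and NP-complete for every larger fixed number of such rounds.

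**KEYWORDS**
exponential time, interval supplies and demands, minimum cost flow, multistage robust optimization, zero-sum games

## 1 INTRODUCTION

The supplies and demands of a transport network are often known only up to intervals. In a gas network, for example, the bookings bound the amounts that may later be nominated at the entries and exits, and the nominations have to be balanced. Motivated by this, Hoppmann-Baum [10] studied the cheapest and the most expensive nomination. He proved that the first problem, MinMCF, is polynomially solvable, whereas the second, MaxMCF, is NP-hard.

Both problems give all nodes to the same party. However, an operator may control some nodes, such as storages, while traders control the others, and each side may react to what the other has announced. This suggests a question: *how hard is the problem that lies between MinMCF and MaxMCF?* We call it the Alternating Min-Cost-Flow Problem (AltMCF).

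The game has only one move per node, so one might expect it to be at worst PSPACE-complete, and easy on very simple networks. We show that it provably has no polynomial-time algorithm even on a single pipeline, where MinMCF and MaxMCF both turn out to be easy. Moreover, one node makes the difference. The game is polynomially solvable if the nodes are nominated from left to right. If only the leftmost node is postponed to the end, the exact decision problem is as hard as the whole first-order theory of real addition.

Section 2 defines AltMCF, and Section 3 reviews related work. The algorithm for the left-to-right order is given in Section 4. In Section 5 we show that a pipeline can enforce arbitrary linear inequalities and, through the balance equation, one disjunction. This yields the complexity of the general problem in Section 6. Section 7 treats instances in which the balance equation never restricts the players, and Section 8 a bounded number of rounds. Open questions are collected in Section 9.

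## 2 PROBLEM DEFINITIONS

Let $(V,A)$ be a directed graph with $N$ nodes, capacities $c_a\in\mathbb Q_{\ge0}\cup\{\infty\}$ and lengths $\ell_a\in\mathbb Q_{\ge0}$. Each node $v$ has a rational interval $[\underline b_v,\overline b_v]$, which is nonnegative for sources, nonpositive for sinks and equal to $[0,0]$ for inner nodes. A node whose interval is a single point is *fixed*.

A vector $b\in\mathbb R^V$ is *feasible* if it respects the intervals and $\sum_v b_v=0$. We assume that a feasible vector exists. As in [10], we also assume that every source reaches every sink by an uncapacitated path. The minimum cost $\Phi(b)$ of a flow with supplies and demands $b$ is then a finite, continuous and convex function on the feasible vectors.

An instance of AltMCF additionally specifies an order $(v_1,\dots,v_N)$ of the nodes and assigns each node to the *operator* or the *trader*. In step $j$, the owner of $v_j$ sees all earlier choices and nominates $b_{v_j}$. The nomination must be such that the values chosen so far extend to a feasible vector. The *value* of the instance is

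$$\operatorname{val}:=\operatorname*{opt}_{b_{v_1}}\ \cdots\ \operatorname*{opt}_{b_{v_N}}\ \Phi(b),$$

where opt means min at the operator's nodes and max at the trader's. The admissible nominations form a compact interval that depends continuously on the earlier ones, so all optima are attained. As a decision problem, AltMCF asks whether $\operatorname{val}>\theta$ for a given rational $\theta$. If one party owns all nodes, we recover MinMCF or MaxMCF, and the order is irrelevant.

The last nomination is forced, and we count it as the operator's. A *round* is a maximal sequence of consecutive steps with the same owner. The *balancing-condition* holds if $v_N$ can balance every choice of the other values within their intervals.

A *pipeline* has nodes $1,\dots,N$, and for $j<N$ the nodes $j$ and $j+1$ are joined by a *pipe*, i.e., two opposite uncapacitated arcs of length $\ell_j\ge0$. Here

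$$\Phi(b)=\sum_{j<N}\ell_j\,|b_1+\dots+b_j|=\sum_{j<N}\ell_j\,|b_{j+1}+\dots+b_N|.\tag{1}$$

We call $(1,\dots,N)$ the *natural order* and $(2,\dots,N,1)$ the *shifted order*.

For example, take the intervals $[0,1]$, $[0,1]$, $[-1,-1]$, $[1,1]$, $[-2,0]$ and the lengths $0,0,1,0$. Then $\Phi(b)=|b_1+b_2-1|$, so MinMCF has value 0 and MaxMCF has value 1. If the operator nominates $b_1$ and the trader then nominates $b_2$, the value is $1/2$.

Finally, AEXP(poly) is the class of languages decided by alternating Turing machines in time $2^{n^{O(1)}}$ with polynomially many alternations. It contains NEXPTIME and is closed under complement. Hardness always refers to polynomial-time many-one reductions.

## 3 RELATED WORK

We are not aware of earlier work on AltMCF. The one-sided problems are treated in [10]. Garajová and Rada [7] study the worst optimal value of interval transportation problems, and Rada et al. [13] prove strong NP-hardness for flows with interval capacities. Two-stage robust flows with uncertain demands are analyzed by Atamtürk and Zhang [1].

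The closest positive result is due to Bertsimas et al. [4]. They solve one-dimensional robust control problems with convex state costs and independent interval constraints. This setting corresponds to a pipeline in natural order with the balancing-condition. Their analysis rests on convex value functions. Without the balancing-condition convexity is lost, and Section 4 replaces it by a bound on the number of changes between convexity and concavity.

Multilevel linear programs, in which each level has its own objective, climb the polynomial hierarchy, see Jeroslow [11] and Sugishita and Carvalho [18]. Grüne et al. [9] show that many discrete multistage problems do the same and become PSPACE-complete when the number of stages is part of the input. AltMCF has continuous moves, a single objective and a single coupling equation.

We pass through quantified linear programs, which are known to be coNP-hard, see Subramani [16]. Lorenz et al. [12] state that they can be decided in PSPACE, based on a polynomial bound on the encoding length of moves. No such bound holds for unboundedly many alternations: Lemma 6 below, applied to the relation $\xi'=\xi/2$, forces the move $2^{-2^\nu}$ with $O(\nu)$ variables.

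Our simulations of machines use known devices. The doubling of a relation by quantifiers goes back to Stockmeyer and Meyer [15] and Fischer and Rabin [5]. Storing stacks in a Cantor set and updating them by piecewise linear maps follows Siegelmann and Sontag [14]. Balaji et al. [2] prove EXPTIME-completeness for exponentially long iterations of piecewise linear maps, and Sugishita and Carvalho [17] extract ternary digits by a linear program with geometric weights. We prove the versions that we need. Our main contributions are the algorithm in Section 4 and the pipeline construction in Section 5.

## 4 COMPLEXITY OF ALTMCF IN NATURAL ORDER

This section establishes the following result, for which the balancing-condition is not needed.

**Theorem 1.** *On pipelines in natural order, the value of AltMCF can be computed in polynomial time.*

By scaling, we may assume that all data are integral. The prefix sums $b_1+\dots+b_j$ that the remaining nodes can balance form the interval

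$$D_j:=\Big[-\sum_{i>j}\overline b_i,\ -\sum_{i>j}\underline b_i\Big].$$

Let $\ell_0:=0$ and $F_N(0):=0$, and for $s\in D_{j-1}$ define

$$F_{j-1}(s):=\ell_{j-1}|s|+\operatorname{opt}\{F_j(t): t\in D_j,\ s+\underline b_j\le t\le s+\overline b_j\},\tag{2}$$

where opt depends on the owner of node $j$. By (1), we have $\operatorname{val}=F_0(0)$.

Each step of (2) can create a new linear piece at every local extremum. We have to show that this does not cause exponential growth. The *slope sequence* of a continuous piecewise linear function lists the slopes of its maximal linear pieces from left to right. The *padded sequence* is obtained by inserting a 0 at both ends and between any two consecutive slopes of strictly opposite signs.

**Lemma 1.** *Let $F$ be continuous and piecewise linear on a compact interval $D$, and let $\lambda\le\mu$. Define $H(s):=\max\{F(t):t\in D\cap[s+\lambda,s+\mu]\}$ wherever this set is nonempty. Then the slope sequence of $H$ is a subsequence of the padded sequence of $F$. The same holds with min in place of max.*

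*Proof.* We count the endpoints of $D$ as breakpoints. The function $H$ is continuous. It is the upper envelope of $F(s+\lambda)$, of $F(s+\mu)$ and, for each breakpoint $\tau$, of the constant $F(\tau)$ on $[\tau-\mu,\tau-\lambda]$.

Let $t(s)$ be the largest maximizer. It is nondecreasing in $s$. Indeed, if $s<s'$ and $t(s)>t(s')$, then both points are admissible for both $s$ and $s'$. Hence $t(s)$ would be a larger maximizer for $s'$.

Up to finitely many points, the domain of $H$ splits into finitely many open intervals of two kinds.

- On an interval of the first kind, $t(s)$ equals $s+\lambda$ or $s+\mu$ and stays in one piece of $F$. Then $H$ has the slope of that piece.
- On an interval of the second kind, $t(s)$ is a constant breakpoint $\tau$, and $H$ has slope 0. Here $s+\lambda<\tau<s+\mu$, so $\tau$ is a local maximizer of $F$. Thus a piece adjacent to $\tau$ has slope 0, or the padding has inserted a 0 at $\tau$.

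This assigns to each interval an entry of the padded sequence that equals its slope. Since $t(s)$ is nondecreasing, so is the position of the assigned entry. Intervals with the same entry are therefore consecutive and belong to the same piece of $H$. This proves the claim for max. For min, consider $-F$. □

**Lemma 2.** *Every $F_j$ has $O(N^2)$ linear pieces.*

*Proof.* The number of *turns* of a sequence is the number of sign changes among its consecutive differences, ignoring zeros. We follow it through one step of (2).

Inserting a 0 between slopes of opposite signs splits a difference into two of the same sign and creates no turn. The two zeros at the ends create at most two turns. Deleting an entry removes a difference or replaces two adjacent differences by their sum, so passing to a subsequence creates no turn. Adding $\ell_{j-1}|s|$ changes or inserts at most one difference and creates at most two turns. By Lemma 1, every $F_j$ thus has at most $4N$ turns.

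Between two successive places where adjacent slopes have opposite signs, the differences must change sign. Hence padding inserts at most $4N+3$ zeros. One step of (2) therefore adds at most $4N+4$ pieces. □

*Proof of Theorem 1.* We compute $F_N,\dots,F_0$ explicitly, using the envelope described in Lemma 1. By Lemma 2, this takes polynomially many arithmetic operations. It remains to bound the encoding lengths.

All slopes are integers of absolute value at most $L:=1+\sum_j\ell_j$, and all arguments and values are at most exponential in the input size. Let $\Delta$ be a common denominator of the intercepts of the pieces of $F_j$. An intercept of $F_{j-1}$ either differs from one of these by an integer or is the value of $F_j$ at an inner breakpoint. If the adjacent pieces are $at+\beta$ and $a't+\beta'$, this value is $(a\beta'-a'\beta)/(a-a')$. So the intercepts of $F_{j-1}$ have a common denominator of at most $\Delta\,(2L)^{O(N^2)}$. After $N$ steps, all numbers still have polynomial encoding length. □

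**Corollary 1.** *MaxMCF can be solved in polynomial time on pipelines.*

## 5 A PIPELINE MODEL FOR QUANTIFIED LINEAR PROGRAMS

Next, we show how much a pipeline in shifted order can express.

**Definition 1.** A *quantified linear program* (QLP) is a sentence

$$Q_1y_1\in[0,1]\ \cdots\ Q_ny_n\in[0,1]:\quad By\le d$$

with quantifiers $Q_k\in\{\exists,\forall\}$ and integral $B$ and $d$. In a *mixed program*, some existential variables range over $\{0,1\}$ instead. A *QLP\** is a mixed program whose only binary variable is $y_n$.

**Theorem 2.** *Given a QLP or a QLP\*, one can construct in polynomial time a pipeline instance in shifted order and a threshold $\theta$ such that $\operatorname{val}\le\theta$ if and only if the sentence is true. All data are integers bounded by a polynomial in the dimensions and the largest absolute entry of $(B,d)$. The trader has one round per block of universal quantifiers and one further round. For a QLP, the balancing-condition holds.*

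The idea is that the trader's last round takes place at the right end and shifts the flow in all pipes at once. The size of this shift selects the inequality that is tested.

Let $p:=n+2$, $\omega:=p^2$, $K:=n+2\omega$ and $K':=K-\omega-1$. We append two existential variables $y_{n+1},y_{n+2}\in[0,\omega]$ and put

$$Y_k:=y_k+\dots+y_p\in[0,K],\qquad \sigma:=\sum_{k=1}^pY_k-(n+1)(\omega+2).$$

**Lemma 3.** *For all $y_1,\dots,y_n\in[0,1]$, there are $y_{n+1},y_{n+2}\in[0,\omega]$ with $\sigma=0$ and $Y_1=\omega+2y_n$.*

*Proof.* Choose

$$y_{n+2}:=2(n+1)(1-y_n)+\sum_{k\le n}(n+1-k)y_k,\qquad y_{n+1}:=\omega+2y_n-\sum_{k\le n}y_k-y_{n+2}.$$

The second equation holds by the choice of $y_{n+1}$. The first then follows from the identity $\sum_kY_k=(n+1)Y_1+y_{n+2}-\sum_{k\le n}(n+1-k)y_k$. Both values are in range because $y_n\le y_{n+2}\le 2(n+1)+n(n+1)/2\le\omega-n$. □

We now list affine functions $g_0,\dots,g_m$ of $y$. The inequalities $g_1,\dots,g_{m-2}\le0$ express $By\le d$ and $Y_1=\omega+2y_n$. Furthermore,

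$$g_0:=0,\qquad g_{m-1}:=0,\qquad g_m:=Y_1-\omega-2K'.$$

Since $y_k=Y_k-Y_{k+1}$ with $Y_{p+1}=0$, we can write $g_j=\gamma_j+\sum_k\alpha_{jk}Y_k$ with integral coefficients. Let $\alpha\ge1$ be the largest absolute value among all $\gamma_j$ and $\alpha_{jk}$, and let $M:=4\alpha$. Define

$$G_j:=g_j+(2j-1)M\sigma=:\gamma'_j+\sum_{k=1}^p\alpha'_{jk}Y_k,\qquad A_j:=\sum_{k=1}^p\alpha'_{jk}.$$

The functions $G_j$ and $g_j$ agree if $\sigma=0$, but the coefficients $\alpha'_{jk}=\alpha_{jk}+(2j-1)M$ increase with $j$. For $k\le p$, let $\psi_k$ be the continuous function on $[0,(m+1)K]$ with $\psi_k(0)=0$ and slope $\alpha'_{jk}$ on $[jK,(j+1)K]$ for $j=0,\dots,m$. It is convex.

In the last round, the trader chooses $x_1,\dots,x_m\in[0,K]$ and $x_{m+1}\in[0,\kappa]$, where $\kappa:=0$ for a QLP and $\kappa:=K'$ for a QLP\*. With $X:=\sum_jx_j$, this choice is subject to

$$Y_1+X\le(m+1)K.\tag{3}$$

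The payoff is

$$\Psi(y,x):=\gamma'_0+\sum_{j=1}^{m+1}\eta_jx_j+\sum_{k=1}^p\psi_k(Y_k+X),$$

where $\eta_j:=(\gamma'_j-\gamma'_{j-1})/K-A_{j-1}$ for $1\le j\le m$, and $\eta_{m+1}:=2-A_m$.

**Lemma 4.** *For every $y$, the maximum of $\Psi(y,x)$ over the trader's choices is*

$$P(y):=\max\big\{G_0,\ \dots,\ G_{m-1},\ G_m+2\min\{\kappa,K-Y_1\}\big\}.$$

*Proof.* We first show that $\eta_1\ge\dots\ge\eta_{m+1}$. Note that $A_j-A_{j-1}\ge p(2M-2\alpha)=6\alpha p$. For $1\le j<m$, this gives

$$\eta_j-\eta_{j+1}=\frac{2\gamma_j-\gamma_{j-1}-\gamma_{j+1}}K+A_j-A_{j-1}\ge-4\alpha+6\alpha p\ge0.$$

Moreover, $(n+1)(\omega+2)\le p\omega\le pK/2$, and hence $\eta_m-\eta_{m+1}\ge-2\alpha-Mp+6\alpha p-2\ge0$.

For a given total $X$, it is therefore optimal to fill $x_1,x_2,\dots$ in this order. Let $\varphi(X)$ be the resulting payoff. By (3), $X$ ranges from 0 to $mK+\min\{\kappa,K-Y_1\}$. Since $0\le Y_k\le K$, we obtain for $j=0,\dots,m$

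$$\varphi(jK)=\Big(\gamma'_j-K\sum_{i<j}A_i\Big)+\Big(K\sum_{i<j}A_i+\sum_k\alpha'_{jk}Y_k\Big)=G_j.$$

Between consecutive multiples of $K$, the function $\varphi$ is convex and thus attains its maximum at an endpoint. Beyond $mK$, it is linear with slope $\eta_{m+1}+A_m=2$. □

**Corollary 2.** *We have $P(y)\le0$ if and only if $\sigma=0$, $Y_1=\omega+2y_n$, $By\le d$ and, in the case of a QLP\*, $y_n\in\{0,1\}$.*

*Proof.* The functions $G_0$ and $G_{m-1}$ are a negative and a positive multiple of $\sigma$. Hence $G_0,\dots,G_{m-1}\le0$ is equivalent to the first three conditions. Suppose that these hold. For $\kappa=0$, the last term of $P$ is $2y_n-2K'\le0$. For $\kappa=K'$, it equals

$$\min\{Y_1-\omega,\ \omega+2-Y_1\}=2\min\{y_n,\ 1-y_n\},$$

which is nonpositive exactly if $y_n$ is binary. □

*Proof of Theorem 2.* It remains to realize $\Psi$ by a pipeline. Write $(t_1,\dots,t_q):=(y_1,\dots,y_p,x_1,\dots,x_{m+1})$ and $Z_k:=t_k+\dots+t_q$, and let $U:=(m+1)K$. With $\eta_0:=0$ and $\psi_{p+j}(s):=(\eta_j-\eta_{j-1})s$, we have

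$$\Psi=\gamma'_0+\sum_{k=1}^q\psi_k(Z_k).$$

There are nonnegative integers $w_{ki}$ such that, on $[0,U]$,

$$2K\psi_k(s)=\text{const}+\sum_{i=0}^{m+1}w_{ki}\,|s-iK|.$$

Indeed, for $1\le i\le m$ let $w_{ki}$ be $K$ times the increase of the slope of $\psi_k$ at $iK$. The remainder is affine with integral slope. Up to a constant, it is a nonnegative multiple of $|s|=s$ or of $|s-U|=U-s$.

Node 1 of the pipeline is a sink with interval $[-U,0]$. It is followed by one segment for each $k=1,\dots,q$. From left to right, segment $k$ consists of

- a fixed source with supply $U$,
- $m+1$ fixed sinks, each with demand value $-K$, and
- a source whose supply is $t_k$ and whose interval is the range of $t_k$.

Within the segment, the pipe that has exactly $i$ of the segment's sinks to its right gets length $w_{ki}$. The pipe entering the segment from the left gets length 0. The whole segment belongs to the operator if $t_k$ is existential, and to the trader otherwise.

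The fixed nodes of each segment cancel. So the pipe of length $w_{ki}$ carries $|Z_k-iK|$ units, and (1) gives $\Phi=2K\Psi+\theta$ for an integer $\theta$ that is easy to compute.

In the shifted order, the variables are nominated as $t_1,\dots,t_q$, and node 1 imposes exactly constraint (3). This constraint never restricts $y$, because $x=0$ satisfies it. For $\kappa=0$ it never restricts $x$ either, so the balancing-condition holds.

By Lemma 4, we have $\operatorname{val}\le\theta$ if and only if $Q_1y_1\cdots Q_ny_n\,\exists y_{n+1}\exists y_{n+2}:P(y)\le0$. By Corollary 2 and Lemma 3, this is equivalent to the given sentence. The bounds on the data and the rounds are immediate from the construction. □

## 6 COMPLEXITY OF ALTMCF

We can now determine the complexity of the general problem.

**Theorem 3.** *AltMCF is AEXP(poly)-complete. It remains so on pipelines in shifted order with integral data encoded in unary.*

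First, one binary variable is as powerful as many.

**Lemma 5.** *Every mixed program can be transformed in polynomial time into an equivalent QLP\*. The transformation adds one universal and one existential block, and only coefficients $0$ and $\pm1$.*

*Proof.* Let $z_1,\dots,z_h$ be the binary variables, and relax them to $[0,1]$. Append the quantifiers $\forall u\in[0,1]^h\ \exists z\in\{0,1\}$ and the constraints

$$|z-z_j|\le\delta_j(u):=1-u_j+\sum_{i\ne j}u_i\qquad(j=1,\dots,h).$$

The $j$th unit vector forces $z_j=z$, so every $z_j$ has to be binary. Conversely, $\delta_i(u)+\delta_j(u)\ge2$ for $i\ne j$. Thus at most one index $j$ has $\delta_j(u)<1$. If all $z_j$ are binary, we take $z:=z_j$ for this index, or $z:=0$ if there is none. □

For a relation $R\subseteq C\times C$ on a unit cube $C$, let $R^T$ denote its $T$-fold composition. We allow programs to have free variables, so that they can describe relations.

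**Lemma 6.** *If a mixed program describes $R$, then $R^{2^\nu}$ is described by a mixed program with $O(\nu\dim C)$ additional variables and inequalities, whose new coefficients are bounded by 2 in absolute value. If $R$ is convex, no new binary variables are needed.*

*Proof.* We have $(\xi,\xi')\in R^{2T}$ if and only if

$$\exists\zeta\in C\ \ \forall s\in[0,1]\ \ \exists z\in\{0,1\}\ \ \exists\pi\in C\times C:$$
$$|2s-2z|\le1,\quad\|\pi-(\xi,\zeta)\|_\infty\le z,\quad\|\pi-(\zeta,\xi')\|_\infty\le1-z,\quad\pi\in R^T.$$

Indeed, $s=0$ and $s=1$ force $(\xi,\zeta)\in R^T$ and $(\zeta,\xi')\in R^T$, and any other $s$ can be rounded.

If $R$ is convex, so is $R^T$. We then replace $z$ by $s$ throughout, and $\pi:=(1-s)(\xi,\zeta)+s(\zeta,\xi')$ is an answer to each $s$.

In both cases $R^T$ occurs only once. We apply the equivalence $\nu$ times and move the quantifiers to the front in their order of appearance. □

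We reduce from the acceptance problem for the following machines.

**Definition 2.** A *stack machine* has finitely many states and stacks that hold infinite bit sequences. Each state operates on one prescribed stack. It either pushes a prescribed bit and moves to a prescribed state, or pops a bit and moves to a state that depends on this bit. The accepting and the rejecting state pop forever without being left.

Two initially all-zero *work stacks* simulate a Turing machine with polynomial overhead. Consider a language in AEXP(poly) and an input word. In polynomial time, we obtain a stack machine, with the word built into its states, and polynomially bounded numbers $k$ and $\nu$ with the following property. For $T:=2^\nu$, the word belongs to the language if and only if

$$Q_1w_1\in\{0,1\}^T\cdots Q_kw_k\in\{0,1\}^T:\ \text{the machine is in its accepting state after $T$ steps.}\tag{4}$$

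Here $w_i$ lists the choices of the alternating machine in its $i$th phase. It is placed on top of an additional stack, which is only popped. For a language in EXPTIME, the same holds with $k=0$.

**Lemma 7.** *Deciding a QLP\* is AEXP(poly)-hard, even if all coefficients are bounded by a constant.*

*Proof.* A configuration is a point of a unit cube $C$. It consists of a unit vector for the state and one register $r\in[0,1]$ per stack.

The work stacks and the stacks of existential strings encode the bits $\beta_1,\beta_2,\dots$, read from the top, as $r=\sum_t2\beta_t3^{-t}$. Pushing $\beta$ means $3r'=r+2\beta$, and popping $\beta$ means $r'=3r-2\beta$. Since $r'$ must lie in $[0,1]$, *at most* one value of $\beta$ can be popped from any $r\in[0,1]$.

The stacks of universal strings use $r=\sum_t\beta_t2^{-t}$, and popping $\beta$ means $r'=2r-\beta$. Here *at least* one value of $\beta$ can be popped from any $r\in[0,1]$.

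Each transition is thus a system of linear equations $E=0$ on $C\times C$. They prescribe the two states, update one register and copy the others, and they satisfy $|E|\le3$ on $C\times C$. Let $R$ be the union of the solution sets of all transitions. It is described by one binary variable $z$ per transition, the constraints $|E|\le3(1-z)$, and the requirement that these variables sum to 1.

Consider the sentence that quantifies $Q_1r_1\cdots Q_kr_k$ over $[0,1]$ and asserts that $R^T$ relates the initial configuration with these registers to an accepting one. By Lemmas 5 and 6, it can be written as a QLP\* of polynomial size with bounded coefficients. We claim that it is equivalent to (4).

Suppose that (4) is true. The existential player follows a winning strategy for (4). This player reads each universal $r_i$ through one of its binary expansions and answers with ternary codes. The accepting computation then gives the required chain in $R$.

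Suppose that (4) is false. The universal player follows a winning strategy and plays a string $\beta_1,\dots,\beta_T$ as $\sum_{t\le T}\beta_t2^{-t}+2^{-T-1}$. The first $T$ pops from this number can only return that string. Each existential $r_i$ is read as the unique longest string of at most $T$ bits that can be popped from it, padded with zeros. Every chain of $T$ steps in $R$ from the initial configuration then follows the computation on these strings, which does not accept. □

*Proof of Theorem 3.* Hardness follows from Lemma 7 and Theorem 2, as AEXP(poly) is closed under complement.

For membership, we express $\operatorname{val}\le\theta$ as a first-order sentence over $(\mathbb R,+,<,0,1)$. The admissible nominations are quantified in the given order, followed by the existence of a flow of cost at most $\theta$. Coefficients are expressed by repeated doubling, so the sentence has polynomial length. Berman [3] showed that this theory can be decided in AEXP(poly). □

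Together with the time hierarchy theorem, this gives an unconditional counterpart to Theorem 1.

**Corollary 3.** *There is no polynomial-time algorithm for AltMCF on pipelines in shifted order, even for unary data.*

## 7 ALTMCF WITH BALANCING-CONDITION

The binary variable in Theorem 2 came from constraint (3), i.e., from the balance equation. If this equation never restricts the players, all value functions are convex. The problem nevertheless remains intractable.

**Theorem 4.** *AltMCF with balancing-condition is EXPTIME-complete. It remains so on pipelines in shifted order with integral data encoded in unary.*

We have to simulate a stack machine with $k=0$ without any binary variable. We write $(\cdot)^+$ for the componentwise positive part and $\mathbf 1$ for the all-ones vector.

**Lemma 8.** *Given a stack machine with $k=0$, one can construct in polynomial time a vector $x_0\in\{0,1\}^D$ and a matrix $W\in\frac13\mathbb Z^{D\times D}$ whose entries are bounded by an absolute constant, such that the iterates $x_t:=(Wx_{t-1})^+$ lie in $[0,2]^D$. Moreover, a designated coordinate of $x_{2t}$ equals 1 if and only if the machine is in its accepting state after $t$ steps.*

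*Proof.* Encode a configuration $\xi$ as in Lemma 7, with one more coordinate that equals 1. Affine functions of $\xi$ can then be regarded as linear. The top bit of a register $r$ is $(3r-1)^+-(3r-2)^+$. Let $a(\xi)$ consist of $\xi$ and these two positive parts for both registers.

For a state $q$ and a bit $\beta$, let $e_q$ be the coordinate of $q$, and let $\tau$ be the top bit of the stack on which $q$ operates. Put $\delta_{q\beta}:=1-e_q+\tau$ if $\beta=0$, and $\delta_{q\beta}:=2-e_q-\tau$ if $\beta=1$. This is linear in $a(\xi)$. It vanishes for the current state and top bit, and it is at least 1 for all other pairs.

Let $S_{q\beta}$ be the linear map that gives the next configuration when the state is $q$ and the top bit is $\beta$. The entries of $S_{q\beta}\xi$ are at most 3 for every configuration $\xi$. Hence the vector

$$(S_{q\beta}\,\xi-3\delta_{q\beta}\mathbf 1)^+$$

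equals the next configuration $\xi'$ for the current pair and vanishes for all others. Let $a'(\xi)$ be the list of these vectors.

Their sum is $\xi'$. Thus $a'(\xi)=(W_1a(\xi))^+$ and $a(\xi')=(W_2a'(\xi))^+$ for matrices $W_1$ and $W_2$ with bounded entries in $\frac13\mathbb Z$. We take $W(a,a'):=(W_2a',W_1a)$ and $x_0:=(a(\xi_0),0)$, where $\xi_0$ is the initial configuration. □

The recurrence is not convex. However, a single linear inequality can enforce complementarity in all steps at once. Let $w\ge1$ be an integer that bounds the entries of $W$ in absolute value, and let $\varepsilon:=1/(4wD)$. With $x_0$ as above, consider variables $x_t,u_t\in[0,2]^D$ and $h_t\in[0,4D]$ subject to

$$x_t\ge Wx_{t-1},\quad u_t\le\mathbf 1+\varepsilon W^\top u_{t+1},\quad h_t=\mathbf 1^\top x_t+\varepsilon h_{t+1}\qquad(t=1,\dots,T),\tag{5}$$

$$u_{T+1}=0,\qquad h_{T+1}=0,\qquad h_1\le u_1^\top Wx_0.\tag{6}$$

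**Lemma 9.** *System (5)–(6) is solvable, and every solution satisfies $x_t=(Wx_{t-1})^+$ for $t=1,\dots,T$.*

*Proof.* Put $v_t:=\mathbf 1+\varepsilon W^\top u_{t+1}-u_t$. By the choice of $\varepsilon$, all entries of $u_t+v_t$ lie in $[\frac12,\frac32]$. We have

$$u_t^\top(x_t-Wx_{t-1})+v_t^\top x_t=\mathbf 1^\top x_t+\varepsilon u_{t+1}^\top Wx_t-u_t^\top Wx_{t-1}.$$

Multiplying by $\varepsilon^{t-1}$ and summing gives

$$\sum_{t=1}^T\varepsilon^{t-1}\big(u_t^\top(x_t-Wx_{t-1})+v_t^\top x_t\big)=h_1-u_1^\top Wx_0.\tag{7}$$

In a solution, all products on the left are nonnegative, and the right side is nonpositive. So all products vanish. Since $u_t+v_t>0$, each entry of $x_t$ equals 0 or the corresponding entry of $Wx_{t-1}$. As it is at least both, $x_t=(Wx_{t-1})^+$.

Conversely, take the true iterates and define $u_T,\dots,u_1$ in this order. An entry of $u_t$ is set to its upper bound in (5) if the corresponding entry of $x_t$ is positive, and to 0 otherwise. The equations determine $h_t\le2D/(1-\varepsilon)\le4D$. The left side of (7) vanishes, so (6) holds. □

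*Proof of Theorem 4.* Let $T$ be a power of two that is at least twice the running time of the machine. The constraints (5) say that consecutive triples $(x_t,u_{t+1},h_{t+1})$ are related by a polytope $R$ that does not depend on $t$. The value of $x_0$, the constraints (6) and acceptance are linear conditions on the first and the last triple.

We scale the triples to a unit cube and apply the convex case of Lemma 6. This gives a QLP of polynomial size with polynomially bounded coefficients. By Lemmas 8 and 9, it is true if and only if the machine accepts. Theorem 2 now yields hardness.

For membership, note that every nomination except the last ranges over its whole interval. Minimizing or maximizing over one variable in a fixed interval preserves convexity in the others. Hence all value functions are convex, and the trader can be restricted to endpoints.

The trader's choices now form a tree with at most $2^N$ leaves. We introduce a variable for each nomination of the operator after each sequence of earlier choices of the trader, and a flow for each leaf. Minimizing the largest cost of a leaf is a linear program of exponential size, and its optimal value is $\operatorname{val}$. □

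## 8 ALTMCF WITH A BOUNDED NUMBER OF ROUNDS

The balance equation also determines how the complexity grows with the number of rounds.

**Theorem 5.** *Consider AltMCF with at most $r$ rounds of the trader, where $r$ is fixed.*

1. *With balancing-condition and $r=1$, it can be solved in polynomial time on all networks.*
2. *With balancing-condition and $r\ge2$, it is NP-complete, even on pipelines in shifted order.*
3. *Without balancing-condition, for every $k$ there is an $r$ for which it is $\Sigma_k^p$-hard on pipelines in shifted order.*

For the first part, we use a classical complementarity property of flows, see Gale and Politof [6]. Let $y$ be the operator's nominations before the trader's only round. Suppose that the trader chooses the upper bounds on a set $S$ of nodes and the lower bounds elsewhere. Let $\Gamma_y(S)$ be the smallest cost that the operator can then achieve.

**Lemma 10.** *Under the balancing-condition, $\Gamma_y$ is supermodular.*

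*Proof.* Add a root, and model each remaining nomination $b_v$ by an arc of length 0 from the root to $v$ with flow bounds $\underline b_v$ and $\overline b_v$. Let $f$ and $f'$ be optimal flows for $S\cap S'$ and $S\cup S'$.

The difference $f'-f$ decomposes, without cancellation on any arc, into cycles and into paths from the symmetric difference of $S$ and $S'$ to the root. Let $g$ be the sum of the paths that start in $S\setminus S'$. Then $f+g$ and $f'-g$ lie between $f$ and $f'$ on every arc, and they are feasible for $S$ and $S'$, respectively. Hence $\Gamma_y(S)+\Gamma_y(S')\le\Gamma_y(S\cap S')+\Gamma_y(S\cup S')$. □

For the second part, we define plans recursively. A *plan* lists at most $N+1$ vertices of the box of the trader's next round, each with a plan for the later rounds. Its value is that of the game in which the trader is restricted to the listed choices.

**Lemma 11.** *Under the balancing-condition, $\operatorname{val}$ is the largest value of a plan.*

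*Proof.* No plan has a value above $\operatorname{val}$. For the converse, we use backward induction over the positions at which a possibly empty round of the operator begins. The claim is trivial if the trader has no round left.

Otherwise, let $y$ be the operator's next nominations. By convexity and induction, the value of the position is $\min_y\max_iH_i(y)$. Here $i$ ranges over the finitely many pairs of a vertex and a subsequent plan, and $H_i(y)$ is the value of the corresponding restricted game. Each $H_i$ is convex, and $y$ has dimension at most $N$.

The convex sets on which the $H_i$ are strictly below the value of the position have no common point. By Helly's theorem, the same is true for some $N+1$ or fewer of them. The corresponding pairs form the required plan. □

*Proof of Theorem 5.* For part 1, Lemma 10 lets us maximize $\Gamma_y$ in polynomial time by submodular function minimization [8]. The value is the minimum of $\lambda$ over the polyhedron of all $(y,\lambda)$ with $y$ in its box and $\lambda\ge\Gamma_y(S)$ for every $S$. Basic dual solutions of the flow problems describe this polyhedron by inequalities of polynomial encoding length. A maximizing set $S$ and an optimal dual solution for it solve the separation problem. So the minimum can be found in polynomial time by the equivalence of separation and optimization [8].

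For part 2, a plan has at most $(N+1)^r$ leaves, and its value is given by a linear program of polynomial size, as in the proof of Theorem 4. By Lemma 11, the problem is in NP. For hardness, we reduce from MAX CUT. By convexity, a graph has no cut with more than $\lambda$ edges if and only if the QLP

$$\forall(x_v)\ \exists(y_e):\quad y_e\ge|x_u-x_v|\ \text{ for all edges }e=\{u,v\},\qquad\sum_ey_e\le\lambda$$

is true. Theorem 2 turns it into an instance with two rounds of the trader.

For part 3, take a quantified Boolean formula with a fixed number of blocks and a matrix in conjunctive normal form. Its clauses are linear inequalities. Replace each universal block $z$ by a real universal block $s$, followed by a binary existential block $z$ with $\|2s-2z\|_\infty\le1$. This gives an equivalent mixed program. Lemma 5 and Theorem 2 turn it into a pipeline instance with a fixed number of rounds. With sufficiently many blocks, deciding falsity of such formulas is $\Sigma_k^p$-hard. □

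In particular, MaxMCF is polynomially solvable on every network in which one node can balance all choices of the others.

## 9 CONCLUSION AND OUTLOOK

We have determined the complexity of the game between MinMCF and MaxMCF. On a pipeline, both problems are polynomially solvable, and so is their alternation in natural order. Postponing a single node makes the game AEXP(poly)-complete. If this node can absorb every imbalance, nominating towards it is polynomially solvable, while nominating away from it is EXPTIME-complete.

Three questions remain open. First, our exponential lower bounds concern exact comparison with a threshold and use nominations with exponentially many digits. How well can the value be approximated? Second, our pipelines contain fixed sources and sinks. Do the lower bounds persist if every interval contains 0, as for gas bookings? Third, does Theorem 1 extend to orders that proceed from both ends of the pipeline towards the middle?
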